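# Biased Compression in Decentralized ADMM: A Window of Divergent Penalties and the Tight Tuned Rate on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast CC-DQM, the compressed and event-triggered decentralized ADMM of Zhang, Yang and Xu, can be when its penalty $c$ is tuned. We consider $v$-strongly convex, $\ell$-smooth quadratics and $\delta$-contractive compressors with small $\delta$. On every connected graph with at least two agents, we construct a two-dimensional problem on which a truncating quantizer causes exponential divergence whenever $v/\delta\lesssim c\lesssim\delta\ell$. A matching convergence theorem shows that both ends of this window are sharp, up to constants that depend on the graph. As a consequence, on regular graphs and without event triggering, the worst-case number of iterations per digit at the best penalty is $\Theta(\sqrt{\kappa\chi}+\delta\kappa)$, where $\kappa=\ell/v$ and $\chi$ is the inverse spectral gap. The lower-bound constant may depend on the graph, but it is absolute on regular bipartite graphs and on cycles of length divisible by three. For unbiased compressors there is no window, and the count is $\Theta(\sqrt{\kappa\chi})$.

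## 1. Introduction

Decentralized ADMM is attractive for ill-conditioned problems. With a well-chosen penalty it needs on the order of $\sqrt\kappa$ iterations per digit of accuracy, where $\kappa$ is the condition number [2, 3, 4]. DQM [5] replaces the ADMM subproblem by one Newton step, and so has the same rate on quadratics.

To lower the communication cost, Zhang, Yang and Xu [1] added difference compression and event triggering to DQM. They proved that the resulting method, CC-DQM, converges linearly when $\delta$ is below a bound that depends only on the graph and the penalty is at least of order $\ell^2/v$. Such penalties cost $\Omega(\kappa^2)$ iterations per digit in the worst case. Their experiments instead use the penalty that is fastest for DQM, and there compression costs almost nothing. It is natural to ask whether their theorems extend to that penalty.

Earlier work does not answer this. Quantized ADMM is known to reach a neighborhood of the solution with a fixed grid [6, 7], and the exact solution in several schemes with randomized compression [8, 9]. The black-box approach of [10] gives sufficient conditions for quantizing a linearly convergent method. The compressed splitting method of [11] is analyzed for linear compressors with $\delta=O(1/\kappa)$.

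On the negative side, Top-1 makes gradient descent diverge when errors are not fed back [12], and difference compression can fail on nonsmooth problems [13]. The tight error-feedback analysis of [14] concerns gradient methods, and the general lower bounds of [15] scale as $\sqrt\kappa$. Momentum methods are known to be sensitive to adversarial relative errors [16]. We know of no earlier result that locates the unstable penalties of CC-DQM or determines its tuned rate.

We obtain the following results for quadratic objectives and small $\delta$.

- **Divergence.** On every connected graph, arbitrarily fine truncation makes CC-DQM diverge for $v/\delta\lesssim c\lesssim\delta\ell$. So does dropping just one coordinate of each message. The deterministic quantizer of [1] diverges on a narrower window (Theorem 1).
- **Convergence.** For $\delta\le10^{-3}$, every compressor converges linearly on both sides of a window of the same order, and unbiased compressors converge for every $c$ (Theorem 2).
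- **Tuned rate.** On regular graphs without triggering, the $\kappa^2$ above can be improved to $\sqrt{\kappa\chi}+\delta\kappa$ and no further. Removing the bias removes the second term (Theorem 3).

The lower bounds concern CC-DQM with a constant penalty, not all decentralized methods.

## 2. Problem Setup

There are $n\ge2$ agents on a connected undirected graph $\mathcal G$, which may be bipartite. They solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x).$$

Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i\in[d_{\min},d_{\max}]$. Let $D$ be the degree matrix, $L$ the Laplacian, and $S=\frac12D^{-1}L$.

For stacked vectors $x=(x_1,\dots,x_n)$ we use the inner product $\langle x,x'\rangle=\sum_i\pi_ix_i^{\mathsf T}x_i'$, where $\pi_i=d_i/\sum_jd_j$. We write $\|x\|_A^2=\langle x,Ax\rangle$. The operator $S$ is self-adjoint, satisfies $0\preceq S\preceq I$, and vanishes exactly on consensus vectors. Its smallest positive eigenvalue is $1/\chi$. Vectors in $\mathbb R^d$ carry the Euclidean norm, and $u^{(j)}$ is the $j$th coordinate of $u$.

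## 3. Algorithm and Compressors

CC-DQM [1] starts from any $x_0$, with $y_0=\phi_0=0$. Given a penalty $c>0$ and thresholds $\mu_k\ge0$, it iterates
$$x_{i,k+1}=x_{i,k}-\big(2cd_iI+\nabla^2f_i(y_{i,k})\big)^{-1}\Big(\nabla f_i(x_{i,k})+c\sum_{j\in\mathcal N_i}(y_{i,k}-y_{j,k})+\phi_{i,k}\Big),\tag{1a}$$
$$y_{i,k+1}=y_{i,k}+\mathbb 1\{\|u_{i,k+1}\|\ge\mu_k\}\,\mathcal C(u_{i,k+1}),\qquad u_{i,k+1}=x_{i,k+1}-y_{i,k},\tag{1b}$$
$$\phi_{i,k+1}=\phi_{i,k}+c\sum_{j\in\mathcal N_i}(y_{i,k+1}-y_{j,k+1}).\tag{1c}$$
For quadratic $f_i$, step (1a) is identical to the exact ADMM step
$$\nabla f_i(x_{i,k+1})+2cd_i(x_{i,k+1}-x_{i,k})+c\sum_{j\in\mathcal N_i}(y_{i,k}-y_{j,k})+\phi_{i,k}=0.\tag{2}$$

**Definition 1.** A compressor $\mathcal C$ is *$\delta$-contractive* if $\mathbb E\|\mathcal C(u)-u\|^2\le\delta\|u\|^2$ for all $u$. It is *unbiased* if $\mathbb E\,\mathcal C(u)=u$. Its randomness is fresh at every iteration.

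Each of the following examples has a resolution $\theta$ and maps $0$ to $0$.

**Example 1 (nearest rounding; Example 1 of [1]).** Let $\theta=1/(2^b-1)$. Round each coordinate to a nearest odd multiple of $\theta\|u\|_\infty$. One can take $\delta=(d-1)\theta^2$.

**Example 2 (stochastic rounding; Example 2 of [1]).** Let $\theta=2^{1-b}$. Round each coordinate, without bias, to one of the two adjacent multiples of $\theta\|u\|_\infty$. One can take $\delta=d\theta^2/4$.

**Example 3 (truncation).** Use the grid of Example 2, but round toward zero. One can take $\delta=(d-1)\theta^2$.

**Example 4 (Top-$(d-1)$).** Set one coordinate of smallest modulus to zero. Here $\delta=1/d$, and we put $\theta=(d-1)^{-1/2}$.

## 4. Divergence and Convergence Results

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $vI\preceq\nabla^2f_i\preceq\ell I$ with $0<v\le\ell$.

We write $\kappa=\ell/v$ and denote the stacked minimizer by $x^*$.

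**Theorem 1.** *There is a constant $K\ge1$, depending only on $\mathcal G$, with the following property. Let $\theta\le1/K$, and let $\mathcal C$ be one of*

- *truncation with $d=2$, and put $\Gamma=\theta$;*
- *Top-$(d-1)$, and put $\Gamma=\theta$;*
- *nearest rounding with $d=3$, and put $\Gamma=\theta^2$.*

*For all $0<v\le\ell$ and $r_0>0$ there are quadratics $f_i(x)=\frac12x^{\mathsf T}H_ix-h_i^{\mathsf T}x$ satisfying Assumption 1, with $H_i$ independent of $r_0$, such that CC-DQM has $\limsup_k\|x_k\|^{1/k}>1$ whenever*
$$\frac{Kv}{\Gamma^2}\le c\le\frac{\Gamma^2\ell}{K}.\tag{3}$$
*This holds for all starting points with $\|x_{i,0}\|\le r_0$ and all thresholds $0\le\mu_k\le r_0$.*

A single problem thus fails throughout the window, and no special starting point is needed. The window contains $\sqrt{v\ell}$ as soon as $\kappa\ge K^2/\Gamma^4$. For the first two compressors $\Gamma^2\asymp\delta$, and the next theorem shows that both ends of (3) then have the right order.

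**Theorem 2.** *Let Assumption 1 hold and run (2), (1b), (1c), which is CC-DQM if the $f_i$ are quadratic. Let $\mathcal C$ be $\delta$-contractive with $0<\delta\le10^{-3}$, and let $\mu_k=O(\rho^k)$ with $0\le\rho<1$. Suppose that at least one of the following holds:*
$$\text{(a) } c\le\frac{v}{10^3\,\delta\, d_{\max}},\qquad\text{(b) } c\ge\frac{10^3\,\delta\,\ell}{d_{\min}},\qquad\text{(c) }\mathcal C\text{ is unbiased.}$$
*Then $\mathbb E\|x_k-x^*\|^2=O(\nu^{-k})$ for every $\nu\in(1,1+\eta/2]$ with $\nu\rho^2<1$, where*
$$\eta=\frac16\min\Big\{\frac{v}{2cd_{\max}},\ \frac{2cd_{\min}}{\chi\ell}\Big\}.$$

So for ill-conditioned problems, the penalties that are safe for all $\delta$-contractive compressors do not form an interval.

We now optimize the penalty. Let $\mu_k=0$, fix the Hessians $H_i$ and the compressor, and define
$$\varrho(c)=\sup_{h,\,x_0}\ \limsup_{k\to\infty}\big(\mathbb E\|x_k-x^*\|^2\big)^{1/(2k)},\qquad T(c)=\frac1{1-\varrho(c)},$$
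with $T(c)=\infty$ if $\varrho(c)\ge1$. This measures the number of iterations per digit.

Let $T^\star$ be the supremum of $\inf_cT(c)$ over all dimensions, all Hessians satisfying Assumption 1, and all $\delta$-contractive compressors. The penalty may therefore depend on the Hessians and the compressor. Define $T^\star_{\rm unb}$ in the same way for unbiased compressors.

**Theorem 3.** *Let $\mathcal G$ be regular and $0<\delta\le10^{-3}$. Then*
$$\max\Big\{\sqrt{\kappa\chi/2},\ \frac{\delta\kappa}{K'}\Big\}\le T^\star\le30\max\big\{\sqrt{\kappa\chi},\ 2000\,\delta\kappa\big\},$$
$$\sqrt{\kappa\chi/2}\le T^\star_{\rm unb}\le30\sqrt{\kappa\chi}.$$
*Here $K'$ depends only on $\mathcal G$. One absolute constant $K'$ serves all regular bipartite graphs and all cycles of length divisible by three. The lower bound on $T^\star$ is obtained with truncation in dimension four.*

For comparison, the conditions of [1] force $c>2\ell^2/(v\hat\lambda_1)$, where $\hat\lambda_1$ is the least eigenvalue of the unsigned Laplacian. On a regular graph $\hat\lambda_1$ is at most the degree, so (20) below gives $T(c)\ge4\kappa^2$ in the worst case. Those penalties lie above the window, and Theorem 1 is consistent with [1].

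**Corollary 1.** *Fix a regular graph and a dimension $d\ge4$, on which all constants may depend. Consider quadratics and $\mu_k=0$.*

1. *Let $0<\delta\le10^{-3}$. If $\delta^2\kappa$ exceeds a constant, there are Hessians and a $\delta$-contractive compressor with $T(c)=\infty$ at every penalty that is optimal within a factor two for uncompressed DQM.*
2. *Stochastic rounding with $b\ge\frac12\log_2d+5$ guarantees $\inf_cT(c)=O(\sqrt\kappa)$. Truncation guarantees this with $b=\frac14\log_2\kappa+O(1)$. Among $b\ge1+\log_2K$, truncation also requires $b\ge\frac14\log_2\kappa-O(1)$.*

We do not claim that the window for nearest rounding is sharp. For non-quadratic objectives, Theorem 2 covers step (2) and not step (1a).

## 5. The Hard Instance

Choose signs $\sigma_i=\pm1$, not all equal. Let $n_i$ count the neighbors of $i$ with the opposite sign, and put
$$\beta_i=\pi_in_i/d_i,\qquad s=\sum_i\beta_i\in(0,1].$$
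Choose orthonormal vectors $a,t\in\mathbb R^d$ as follows, with $\tau=\theta\sqrt s/4$.

| Compressor | $a$ | $t$ |
|---|---|---|
| Truncation | $(1,0)$ | $(0,1)$ |
| Top-$(d-1)$ | $\theta(1,\dots,1,0)$ | $(0,\dots,0,1)$ |
| Nearest rounding | $(1,\theta,\theta)$, normalized | $(-\theta(1+\tau),1,\tau)$, normalized |

Let $\alpha=\varepsilon\Gamma$, where $\varepsilon\in(0,1]$ is a small constant depending only on $\mathcal G$. Define
$$a_i=a+\alpha\sigma_it,\qquad H_i=\ell I-(\ell-v)\frac{a_ia_i^{\mathsf T}}{1+\alpha^2},\qquad h_i=\frac{2\ell r_0d_i}{\alpha^2}\,a.\tag{4}$$

Informally, agent $i$ moves almost along $a_i$. Splitting methods spiral slowly between nearly parallel lines [17]. Here the spiral has frequency of order $\alpha$ and loses a fraction $O(\alpha^2+v/c+c/\ell)$ of its energy per step.

Truncation withholds the $t$-component of a message until it reaches relative size $\theta$. The neighbors therefore see that component about $\theta/\alpha$ steps late. This delayed restoring force adds a fraction of order $\alpha\theta$ to the energy per step, which exceeds the loss inside (3). The supplementary material gives the proofs.

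## References

[1] Z. Zhang, S. Yang, W. Xu, "Decentralized ADMM with compressed and event-triggered communication," arXiv:2301.09981, 2023.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.* 62(7), 2014.

[3] A. Makhdoumi, A. Ozdaglar, "Convergence rate of distributed ADMM over networks," *IEEE Trans. Autom. Control* 62(10), 2017.

[4] M. Ma, B. Li, G. B. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456, 2019.

[5] A. Mokhtari, W. Shi, Q. Ling, A. Ribeiro, "DQM: Decentralized quadratically approximated alternating direction method of multipliers," *IEEE Trans. Signal Process.* 64(19), 2016.

[6] S. Zhu, M. Hong, B. Chen, "Quantized consensus ADMM for multi-agent distributed optimization," *ICASSP*, 2016.

[7] B. Han, X. Du, K. H. Johansson, A. I. Rikos, "Decentralized linearized consensus ADMM with efficient quantized communication," arXiv:2607.19074, 2026.

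[8] A. Elgabli, J. Park, A. S. Bedi, C. Ben Issaid, M. Bennis, V. Aggarwal, "Q-GADMM: Quantized group ADMM for communication efficient decentralized machine learning," *IEEE Trans. Commun.* 69(1), 2021.

[9] X. Ren, N. Bastianello, K. H. Johansson, T. Parisini, "Jointly computation- and communication-efficient distributed learning," *IEEE CDC*, 2025.

[10] N. Michelusi, G. Scutari, C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304, 2021.

[11] Y. Takezawa, K. Niwa, M. Yamada, "Communication compression for decentralized learning with operator splitting methods," arXiv:2205.03779, 2022.

[12] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan, "On biased compression for distributed learning," arXiv:2002.12410, 2020.

[13] R. Islamov, Y. As, I. Fatkhullin, "Safe-EF: Error feedback for nonsmooth constrained optimization," arXiv:2505.06053, 2025.

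[14] D. Berg Thomsen, A. Taylor, A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[15] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[16] L. Lessard, B. Recht, A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.* 26(1), 2016.

[17] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory* 185, 2014.

# Supplementary Material

## A. Preparation for the Proof

Put
$$w_k=x_k-x_{k-1},\qquad e_k=x_k-y_k,\qquad\tilde y_k=2y_k-y_{k-1},$$
so that $u_{k+1}=e_k+w_{k+1}$. Let $g_i(x)=\nabla f_i(x_i)/(2cd_i)$ and $\varphi_{i,k}=\phi_{i,k}/(2cd_i)$. Then (2) and (1c) become
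$$w_{k+1}+g(x_{k+1})+Sy_k+\varphi_k=0,\qquad\varphi_{k+1}=\varphi_k+Sy_{k+1}.\tag{5}$$
Subtracting consecutive steps gives, for $k\ge1$,
$$w_{k+1}-w_k+g(x_{k+1})-g(x_k)+S\tilde y_k=0.\tag{6}$$

### A.1. The hard instance is a perturbed rotation

In A.1, A.2 and the proof of Theorem 1, $O(\cdot)$ hides constants that depend only on $\mathcal G$. In particular they do not depend on $d$, $\theta$ or $\varepsilon$. We choose $\varepsilon$ small in terms of these constants and then choose $K\ge\varepsilon^{-2}$ large, so that $\theta$ is as small as needed. Note that $\alpha\le\Gamma\le\theta$.

By (3), both $v/c$ and $c/\ell$ are at most $\alpha^2$. Hence
$$M_i:=\big(I+H_i/(2cd_i)\big)^{-1}=a_ia_i^{\mathsf T}+O(\alpha^2)$$
in operator norm.

Divide all iterates and thresholds by $\ell r_0/(c\alpha^2)$, which is at least $r_0/\alpha^2$. The three compressors commute with multiplication by nonzero scalars, apart from tie-breaking, which plays no role below. After this scaling, $\|x_{i,0}\|\le\alpha^2$, $\mu_k\le\alpha^2$, and
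$$x_{i,1}=M_i(x_{i,0}+a)=a_i+O(\alpha^2),\qquad w_{i,k+1}=M_i\big(w_{i,k}-(S\tilde y_k)_i\big)\quad(k\ge1).\tag{7}$$

Define
$$\xi_{i,k}=a^{\mathsf T}x_{i,k},\qquad p_{i,k}=a^{\mathsf T}w_{i,k},\qquad\zeta_{i,k}=x_{i,k}-\xi_{i,k}a_i.$$
A bar denotes the $\pi$-average over agents. Since $(S\sigma)_i=\sigma_in_i/d_i$ and $S$ is self-adjoint, the following two expressions agree:
$$\mathcal L(z):=s^{-1/2}\sum_i\beta_i\sigma_it^{\mathsf T}z_i=s^{-1/2}\sum_i\pi_i\sigma_it^{\mathsf T}(Sz)_i.$$
With $\omega=\alpha\sqrt s$, put
$$P_k=\bar p_k+\omega\mathcal L(y_{k-1}),\qquad Q_k=\omega\bar\xi_k+\mathcal L(\zeta_k),\qquad A_k=P_k+\mathrm iQ_k\in\mathbb C.$$
By (7), $A_1=1+O(\alpha)$ and $\zeta_1=O(\alpha^2)$.

**Lemma 1.** *Let $k\ge1$ and $\Lambda\ge1$. If $|A_j|\le\Lambda$ and $\|\zeta_j\|\le\Lambda$ for $1\le j\le k$, then*
$$\zeta_{i,k+1}-\zeta_{i,k}=w_{i,k+1}-p_{i,k+1}a_i=O(\alpha^2\Lambda),\tag{8a}$$
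$$e_k,\ e_{k+1}=O(\theta\Lambda),\tag{8b}$$
$$p_{i,k+1}=P_k+O(\Gamma\Lambda),\tag{8c}$$
$$A_{k+1}=(1+\mathrm i\omega)A_k+\omega\mathcal L(e_k)+O(\alpha^2\Lambda).\tag{8d}$$

*Proof.* Let $N=\Lambda+\max_{1\le j\le k}(\|w_j\|+\|Sy_j\|)$. We prove the four estimates with $N$ in place of $\Lambda$, and then show that $N=O(\Lambda)$.

By (7) and $a^{\mathsf T}a_i=1$, we have $w_{i,j}=p_{i,j}a_i+O(\alpha^2N)$ for $1\le j\le k+1$. This gives (8a). It also gives $a_i^{\mathsf T}w_{i,j}=p_{i,j}+O(\alpha^2N)$, so for $1\le j\le k$,
$$p_{i,j+1}=p_{i,j}-a^{\mathsf T}(S\tilde y_j)_i-\alpha\sigma_it^{\mathsf T}(S\tilde y_j)_i+O(\alpha^2N).\tag{9}$$

Whether or not a message is sent,
$$\|e_{i,j+1}\|\le2\theta\|e_{i,j}+w_{i,j+1}\|+\alpha^2.$$
Since $e_0=O(\alpha^2)$, induction gives $e_j=O(\theta N)$ for $j\le k+1$. This is (8b).

We next show that $a^{\mathsf T}e_{i,j}=O(\Gamma N)$. Only nearest rounding needs an argument, and there it suffices to show $e^{(1)}_{i,j}=O(\theta^2N)$. Coordinates 2 and 3 of $u_{i,j}$ are $O(\theta N)$, and there are three cases.

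- If no message is sent, then $\|e_{i,j}\|\le\alpha^2$.
- If a message is sent and coordinate 1 has the largest modulus, then $e^{(1)}_{i,j}=0$.
- Otherwise $|e_{i,j}^{(1)}|\le\theta\|u_{i,j}\|_\infty=O(\theta^2N)$.

Substituting $y=x-e$ in (9) now yields
$$\xi_{j+1}-2\xi_j+\xi_{j-1}+S(2\xi_j-\xi_{j-1})=O(\Gamma N).$$
On an eigenspace of $S$ with eigenvalue $\lambda\in(0,1]$, the characteristic polynomial is $z^2-2(1-\lambda)z+(1-\lambda)$. Its roots have modulus $\sqrt{1-\lambda}<1$. Both $\xi_0$ and $\xi_1$ are within $O(\alpha^2)$ of consensus. Therefore
$$\xi_{i,j}-\bar\xi_j=O(\Gamma N),\qquad p_{i,j}-\bar p_j=O(\Gamma N)\qquad(1\le j\le k+1).\tag{10}$$

Averaging (9) gives $\bar p_{j+1}=\bar p_j-\omega\mathcal L(\tilde y_j)+O(\alpha^2N)$. Since $\mathcal L(y_j)=O(N)$ for $j\le k$, both $\bar p_j$ and $\bar p_{j+1}$ equal $P_j+O(\alpha N)$. With (10), this proves (8c). It also shows that
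$$P_{k+1}=P_k-\omega\mathcal L(y_k)+O(\alpha^2N),\qquad Q_{k+1}=Q_k+\omega P_k+O(\alpha^2N).$$
We have $\sigma_it^{\mathsf T}x_{i,k}=\alpha\xi_{i,k}+\sigma_it^{\mathsf T}\zeta_{i,k}$. So (10) gives $\mathcal L(y_k)=Q_k-\mathcal L(e_k)+O(\alpha N)$, and (8d) follows.

It remains to bound $N$. For $1\le j\le k$, the estimates above give $w_j=O(\Lambda+\theta N)$. They also give
$$y_{i,j}=\bar\xi_ja+\alpha\bar\xi_j\sigma_it+\zeta_{i,j}+O(\theta N).$$
The first term is in the kernel of $S$, and $\omega\bar\xi_j=Q_j-\mathcal L(\zeta_j)=O(\Lambda)$. Hence $Sy_j=O(\Lambda+\theta N)$. Thus $N=O(\Lambda)+O(\theta N)$, and $N=O(\Lambda)$ for small $\theta$. ∎

Call a time $k'$ *good* if, with $R=|A_{k'}|$,
$$R\ge\tfrac12,\qquad\|\zeta_{k'}\|\le R,\qquad|A_j|,\ \|\zeta_j\|\le2R\quad(1\le j\le k').$$
Starting from a good time, apply Lemma 1 repeatedly with $\Lambda=2R$. Each application gives $A_{k+1}=\exp(\mathrm i\omega)A_k+O(\alpha\theta R)$. By induction, for $k'\le k\le k'+4/\omega$,
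$$A_k=\exp\big(\mathrm i\omega(k-k')\big)A_{k'}+O(\theta R),\qquad\zeta_k=\zeta_{k'}+O(\alpha R).\tag{11}$$
These bounds keep the hypothesis of Lemma 1 valid throughout that range. They also show that $\arg A_k$, tracked continuously, increases by $\omega(1+O(\theta))$ per step.

Let $k_m$ be the first time at which $\arg A_k\ge\pi/2+m\pi$. Time 1 is good. By (11), $k_0$ exists, $|A_{k_0}|=1+O(\theta)$ and $\zeta_{k_0}=O(\alpha)$, so $k_0$ is good too. Whenever $k_m$ is good, $k_{m+1}$ exists and is at most $k_m+4/\omega$.

### A.2. Energy gained in a half-turn

Suppose that $k_m$ is good, and let $\mathcal T=\{k_m,\dots,k_{m+1}-1\}$. Multiply the iterates by $\pm1/|A_{k_m}|$, with the sign chosen so that $A_{k_m}=-\mathrm i+O(\alpha)$. The thresholds are then at most $2\alpha^2$, and (8a)–(8d) hold on $\mathcal T$ with $\Lambda=2$.

Write $\vartheta_k=\omega(k-k_m)$. By (11),
$$P_k=\sin\vartheta_k+O(\theta)\quad(k\in\mathcal T),\qquad\vartheta_{k_{m+1}}=\pi+O(\theta).$$
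Take squared moduli in (8d) and sum over the $O(1/\alpha)$ steps of $\mathcal T$:
$$|A_{k_{m+1}}|^2=1+2\sum_i\beta_iW_i+O(\alpha),\qquad W_i:=\alpha\sum_{k\in\mathcal T}P_k\,\sigma_it^{\mathsf T}e_{i,k}.\tag{12}$$

**Lemma 2.** *For every agent $i$, $W_i\ge\Gamma/40$.*

*Proof.* Fix $i$. Let $\psi$ be a linear functional of norm at most 2 with $\psi(a)=0$. Put $E_k=\sigma_i\psi(e_{i,k})$ and $U_k=\sigma_i\psi(u_{i,k})$. By Lemma 1, $E_k=O(\theta)$ and
$$U_{k+1}-E_k=\alpha\psi(t)\big(P_k+O(\Gamma)\big)+O(\alpha^2).\tag{13}$$
Expand $U_{k+1}^2-E_k^2$ and sum over any interval $\{k',\dots,k''-1\}\subseteq\mathcal T$. This gives
$$2\alpha\psi(t)\sum_kP_kE_k=E_{k''}^2-E_{k'}^2+\sum_k\big(U_{k+1}^2-E_{k+1}^2\big)+O(\theta\Gamma+\alpha).\tag{14}$$
Let $\mathcal J=\{k\in\mathcal T:\sin\vartheta_k\ge3/5\}$. On this interval, $\cos\vartheta_k$ runs from $4/5$ to $-4/5$, up to $O(\alpha)$.

**Truncation and Top-$(d-1)$.** Take $\psi(z)=t^{\mathsf T}z$. The transmitted amount $U_{k+1}-E_{k+1}$ lies between $0$ and $U_{k+1}$. Hence
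$$U_{k+1}^2-E_{k+1}^2\ge|U_{k+1}|\,|U_{k+1}-E_{k+1}|\qquad(k\in\mathcal T).$$

We claim that after the first $O(1)$ steps of $\mathcal J$, and until $\mathcal J$ ends, the transmitted amount is zero unless $|U_{k+1}|\ge\theta/2$.

For truncation this holds because $u^{(1)}_{i,k+1}=\sin\vartheta_k+O(\theta)\ge1/2$.

For Top-$(d-1)$, let $j<d$ and $k\in\mathcal J$. Then
$$w^{(j)}_{i,k+1}=\theta p_{i,k+1}+O(\alpha^2)\ge\theta/2,\qquad e^{(j)}_{i,k+1}\in\big\{0,\ e^{(j)}_{i,k}+w^{(j)}_{i,k+1}\big\}.$$
Since $e_{i,k}^{(j)}=O(\theta)$, this error is nonnegative after $O(1)$ steps and stays so on $\mathcal J$. From then on $u^{(j)}_{i,k+1}\ge\theta/2$ for all $j<d$. A last coordinate of modulus below $\theta/2$ is therefore the one dropped, which proves the claim.

By (13), the transmitted amounts over the remaining steps of $\mathcal J$ add up to
$$\alpha\sum_{k\in\mathcal J}\sin\vartheta_k+O(\theta)=\frac{8}{5\sqrt s}+O(\theta)\ge1.$$
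So (14), applied to $\mathcal T$, gives $2W_i\ge\theta/2-O(\theta^2+\alpha)$. Since $\alpha=\varepsilon\theta$, this suffices.

**Nearest rounding.** For $j=2,3$, let $\psi_j(z)=z^{(j)}-\theta z^{(1)}$. Then $\psi_j(a)=0$ and
$$t^{\mathsf T}z=t^{(2)}\psi_2(z)+t^{(3)}\psi_3(z).$$
Both $t^{(2)}$ and $\psi_2(t)$ equal $1+O(\theta^2)$. Both $t^{(3)}$ and $\psi_3(t)$ equal $\tau+O(\theta^2)$.

On $\mathcal T$ we have $u_{i,k+1}=(\sin\vartheta_k,0,0)+O(\theta)$. Let $\mathcal I=\{k\in\mathcal T:\sin\vartheta_k\ge K_1\theta\}$. Choose $K_1=O(1)$ so that, on $\mathcal I$, the message is sent and its first coordinate is positive and largest in modulus.

The $O(\theta/\alpha)$ steps outside $\mathcal I$ contribute $O(\theta^3)$ to $W_i$. At the first index $k'$ of $\mathcal I$ we have $u_{i,k'}=O(\theta)$, so $e_{i,k'}=O(\theta^2)$.

For $k\in\mathcal I$, the first coordinate is sent exactly. Thus, for either functional, $E_{k+1}$ equals $U_{k+1}$ minus a nearest multiple of $2\theta u^{(1)}_{i,k+1}$. In particular,
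$$|E_{k+1}|\le|U_{k+1}|,\qquad\text{and}\qquad E_{k+1}=U_{k+1}\ \text{ if }\ |U_{k+1}|<\theta u^{(1)}_{i,k+1}.\tag{15}$$

For $\psi_2$, (14) and (15) show that the contribution of $\mathcal I$ to $W_i$ is at least $-O(\theta^3+\alpha)$.

For $\psi_3$, (13) reads $U_{k+1}-E_k=\frac\theta4\omega\sin\vartheta_k+O(\alpha\theta^2)$. With the first part of (15), this gives
$$|E_k|,\ |U_{k+1}|\le\tfrac\theta4(1-\cos\vartheta_k)+O(\theta^2)\qquad(k\in\mathcal I).$$
On $\mathcal J$ this bound is below $\theta u^{(1)}_{i,k+1}$, which is at least $\frac35\theta-O(\theta^2)$. So $E_{k+1}=U_{k+1}$ on $\mathcal J$. At the start of $\mathcal J$ we have $E_k\ge-\theta/20-O(\theta^2)$, and therefore
$$E_k\ge\tfrac\theta4\big(\tfrac35-\cos\vartheta_k\big)-O(\theta^2)\qquad(k\in\mathcal J).$$

The weight of $E_k$ in $W_i$ is $\alpha t^{(3)}P_k=\frac\theta4\omega\sin\vartheta_k+O(\alpha\theta^2)$. Compare the sum with an integral in $z=-\cos\vartheta$. The contribution of $\psi_3$ on $\mathcal I$ is at least
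$$\frac{\theta^2}{16}\left[\int_{|z|\le4/5}\Big(\frac35+z\Big)dz-\int_{4/5<|z|\le1}(1+z)\,dz\right]-O(\theta^3)=\frac{7\theta^2}{200}-O(\theta^3).$$
Since $\alpha=\varepsilon\theta^2$, we obtain $W_i\ge7\theta^2/200-O(\theta^3+\alpha)\ge\theta^2/40$. ∎

### A.3. An energy inequality

We now prepare for Theorem 2. Let $B=I-S$, and let $\Pi$ be the orthogonal projector onto the range of $S$. Put
$$\gamma_-=\frac{v}{2cd_{\max}},\qquad\gamma_+=\frac{\ell}{2cd_{\min}}.$$
Integrating the Hessians gives $g(x)-g(x')=\mathcal H(x-x')$ for a self-adjoint $\mathcal H$ with $\gamma_-I\preceq\mathcal H\preceq\gamma_+I$. This operator may change from step to step.

For $r$ in the range of $S$, define
$$V(z,r)=\|z\|_B^2+\|r\|_S^2+2\eta\langle z,Br\rangle.$$
This is the usual ADMM energy [2], together with the standard cross term for a damped oscillator. The definition of $\eta$ gives $\eta\le1/(6\sqrt\chi)\le1/6$. Also $\|r\|^2\le\chi\|r\|_S^2$. So the cross term is at most $\frac16(\|z\|_B^2+\|r\|_S^2)$ in modulus, and
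$$0\le V(z,r)\le\tfrac76\big(\|z\|^2+\|r\|_S^2\big).\tag{16}$$

**Lemma 3.** *Suppose that $B(z^+-z)+\mathcal Hz^++Sr^+=Sq$ and $r^+=r+\Pi z^+$. Then*
$$(1+\eta/2)\,V(z^+,r^+)\le V(z,r)-\tfrac12\mathcal D+3\|q\|^2,$$
*where $\mathcal D=\|z^+-z\|_B^2+\|z^+\|_S^2+\|z^+\|_{\mathcal H}^2$.*

*Proof.* Let $\Delta=z^+-z$, and take the inner product of the equation with $2z^+$. The change in $\|z\|_B^2+\|r\|_S^2$ equals
$$-\|\Delta\|_B^2-\|z^+\|_S^2-2\|z^+\|_{\mathcal H}^2+2\langle z^+,Sq\rangle.$$
The last term is at most $\frac12\|z^+\|_S^2+2\|q\|^2$.

The change in $\langle z,Br\rangle$ is the sum of the following two terms:
$$\langle B\Delta,r^+\rangle=-\|r^+\|_S^2-\langle\mathcal Hz^+,r^+\rangle+\langle Sq,r^+\rangle\le-\tfrac12\|r^+\|_S^2+\chi\gamma_+\|z^+\|_{\mathcal H}^2+\|q\|^2,$$
$$\langle z^+-\Delta,B\Pi z^+\rangle\le\tfrac32\|z^+\|^2+\tfrac12\|\Delta\|_B^2.$$
We have $2\eta\chi\gamma_+\le\frac13$ and $4\eta\|z^+\|^2\le\frac23\|z^+\|^2_{\mathcal H}$. Adding the estimates gives
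$$V(z^+,r^+)-V(z,r)\le-\tfrac12\mathcal D-\eta\big(\|z^+\|^2+\|r^+\|_S^2\big)+3\|q\|^2.$$
Now use (16). ∎

## B. Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Use the instance (4), and suppose that $k_m$ is good. By (12) and Lemma 2, for small $\varepsilon$,
$$|A_{k_{m+1}}|^2\ge\big(1+s\Gamma/20-O(\varepsilon\Gamma)\big)|A_{k_m}|^2\ge(1+s\Gamma/40)\,|A_{k_m}|^2.$$
By (11), again for small $\varepsilon$,
$$\|\zeta_{k_{m+1}}\|\le\big(1+O(\varepsilon\Gamma)\big)|A_{k_m}|\le|A_{k_{m+1}}|.$$
All earlier values of $|A_j|$ and $\|\zeta_j\|$ are at most $2|A_{k_m}|$. So $k_{m+1}$ is good.

By induction, $|A_{k_m}|$ grows geometrically in $m$, while $k_{m+1}-k_m\le4/\omega$. In the middle of each half-turn, (8c) gives $\|x_{k+1}-x_k\|\ge|A_{k_m}|/2$. Hence $\limsup_k\|x_k\|^{1/k}>1$. ∎

**Proof of Theorem 2.** For a finite horizon $\bar k$, write $\Sigma[X]=\sum_{k=1}^{\bar k}\nu^k\,\mathbb EX_k$. The letter $C$ denotes finite constants independent of $\bar k$. Note that $\nu\le13/12$.

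As in Lemma 1 of [1], we have $\mathbb E\|e_{k+1}\|^2\le2\delta\,\mathbb E(\|e_k\|^2+\|w_{k+1}\|^2)+\mu_k^2$. Since $\nu\rho^2<1$, summing gives
$$\Sigma[\|e\|^2]\le3\delta\,\Sigma[\|w\|^2]+C.\tag{17}$$

*Case (a).* Equation (6) can be written as
$$B(w_{k+1}-w_k)+\mathcal Hw_{k+1}+Sx_{k+1}=S(2e_k-e_{k-1}).$$
Apply Lemma 3 to $V_k=V(w_k,\Pi x_k)$:
$$\nu V_{k+1}\le V_k-\tfrac12\gamma_-\|w_{k+1}\|^2+18\|e_k\|^2+9\|e_{k-1}\|^2.$$
Multiply by $\nu^{k+1}$, take expectations and sum. With (17),
$$\tfrac12\gamma_-\Sigma[\|w\|^2]\le31\,\Sigma[\|e\|^2]+C\le93\delta\,\Sigma[\|w\|^2]+C.$$
Condition (a) says that $\gamma_-\ge500\delta$. So $\mathbb E\|w_k\|^2$ and $\mathbb E\|e_k\|^2$ are $O(\nu^{-k})$, and $x_k$ converges in mean square at this rate to some $x_\infty$.

Passing to the limit in (6) gives $Sx_\infty=0$. The $\pi$-average of (5) gives $\sum_i\nabla f_i(x_{i,\infty})=0$. Hence $x_\infty=x^*$.

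*Cases (b) and (c).* Shift $x$ and $y$ so that $x^*=0$. The vector $\varphi_k+g(x^*)$ has zero average, so it equals $Sr_k$ for a unique $r_k$ in the range of $S$. Put
$$r^+=r_k+\Pi x_{k+1}=r_{k+1}+\Pi e_{k+1}.$$
Then (5) reads
$$Bw_{k+1}+\mathcal Hx_{k+1}+Sr^+=Se_k.\tag{18}$$
Lemma 3 applies with $(z,r)=(x_k,r_k)$. Denote its dissipation by $\mathcal D_{k+1}$, and let $V_k=V(x_k,r_k)$. Expanding $V$ gives
$$V_{k+1}=V(x_{k+1},r^+)-2\langle F,e_{k+1}\rangle+\|e_{k+1}\|_S^2,\qquad F=Sr^++\eta\Pi Bx_{k+1}.$$
By (18) and $\eta\le\gamma_-/6$,
$$\|F\|\le\|e_k\|+\|w_{k+1}\|_B+\tfrac76\sqrt{\gamma_+}\,\|x_{k+1}\|_{\mathcal H}\le\|e_k\|+\sqrt{(1+2\gamma_+)\mathcal D_{k+1}}.$$

Let $e'_{k+1}$ be the conditional expectation of $e_{k+1}$ given everything before this compression step. The vector $F$ is already determined at that point, so $\mathbb E\langle F,e_{k+1}\rangle=\mathbb E\langle F,e'_{k+1}\rangle$. Young's inequality gives
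$$2\nu|\langle F,e'_{k+1}\rangle|\le\tfrac14\mathcal D_{k+1}+\nu\|e_k\|^2+\big(\nu+4\nu^2+8\nu^2\gamma_+\big)\|e'_{k+1}\|^2.$$
Combine this with Lemma 3 and $\mathbb E\|e'_{k+1}\|^2\le\mathbb E\|e_{k+1}\|^2$:
$$\nu\,\mathbb EV_{k+1}\le\mathbb E\Big[V_k-\tfrac14\mathcal D_{k+1}+(3+\nu)\|e_k\|^2+(2\nu+4\nu^2)\|e_{k+1}\|^2+8\nu^2\gamma_+\|e'_{k+1}\|^2\Big].$$
Multiplying by $\nu^{k+1}$ and summing yields
$$\tfrac14\Sigma[\mathcal D]\le12\,\Sigma[\|e\|^2]+10\gamma_+\Sigma[\|e'\|^2]+C.\tag{19}$$

For $k\ge1$,
$$\|w_{k+1}\|^2=\|w_{k+1}\|_B^2+\|x_{k+1}-x_k\|_S^2\le2\mathcal D_{k+1}+2\mathcal D_k.$$
So (17) gives $\Sigma[\|e\|^2]\le12.5\,\delta\,\Sigma[\mathcal D]+C$.

Under (b) we have $\gamma_+\delta\le1/2000$. The right side of (19) is then at most
$$(150\delta+125\gamma_+\delta)\,\Sigma[\mathcal D]+C\le0.22\,\Sigma[\mathcal D]+C.$$
Under (c), only silent agents contribute to $e'_{k+1}$, so $\|e'_{k+1}\|\le\mu_k$. The right side of (19) is then at most $0.15\,\Sigma[\mathcal D]+C$.

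In both cases $\Sigma[\mathcal D]\le C$. The theorem follows from $\mathcal D_k\ge\gamma_-\|x_k-x^*\|^2$. ∎

## C. Proof of Theorem 3 and Corollary 1

Let $d_0$ be the common degree, and put $\hat c=2cd_0$.

**Proof of Theorem 3.** *Upper bounds.* Choose $\hat c=\max\{\sqrt{v\ell\chi},\,2000\,\delta\ell\}$ in general, and $\hat c=\sqrt{v\ell\chi}$ for unbiased compressors. Theorem 2(b) or 2(c) applies with $\eta=v/(6\hat c)$. Thus $\varrho(c)\le(1+\eta/2)^{-1/2}$, and $T(c)\le5/\eta=30\hat c/v$.

*Lower bounds.* Use truncation in dimension four, with the largest $\theta=2^{1-b}$ that satisfies $\theta\le\min\{\sqrt{\delta/3},1/K\}$. This compressor is $\delta$-contractive, and $\theta^2\ge\delta/(12K^2)$.

Take the block-diagonal Hessians $\operatorname{diag}(H_i,v,\ell)$, with $H_i$ from Theorem 1. Let $x_0=0$, and support the linear terms in one block. The other blocks then stay at zero. On the active block the compressor acts as truncation in that dimension, which is the identity on a scalar block.

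Consider a scalar block with curvature $\gamma\hat c$. Let the vector of linear terms be an eigenvector of $S$ with eigenvalue $\lambda$. By (6), $x_k$ equals $X_k$ times that eigenvector, where $X_0=0\ne X_1$ and $X_k$ obeys the recurrence with characteristic polynomial
$$p(z)=(z-1)^2+\gamma z(z-1)+\lambda(2z-1).$$

For curvature $v$ and $\lambda=0$, the error decays exactly as $(1+\gamma)^{-k}$. Hence $T(c)\ge\hat c/v$.

For curvature $\ell$ and $\lambda=1/\chi$, the minimizer is zero. Let $z_1,z_2$ be the roots of $p$. The generating function of $X_k$ is $X_1z/((1-z_1z)(1-z_2z))$, so $\varrho(c)\ge\max_j|z_j|$. Moreover,
$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{p'(1)}{p(1)}=\gamma\chi+2.$$
Some root therefore has $1-|z_j|\le|1-z_j|\le2/(\gamma\chi)$.

Together, the two scalar blocks give
$$T(c)\ge\max\Big\{\frac{\hat c}{v},\ \frac{\chi\ell}{2\hat c}\Big\}\ge\sqrt{\kappa\chi/2}.\tag{20}$$
The same bound holds for the identity compressor, which proves the lower bound on $T^\star_{\rm unb}$.

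The first block gives $T(c)=\infty$ on the window (3), with $\Gamma=\theta$. Any other penalty satisfies $c>\theta^2\ell/K$ or $c<Kv/\theta^2$. In both cases (20) applies, and it yields
$$\inf_cT(c)\ge\frac{\theta^2\kappa}{4d_0K}\ge\frac{\delta\kappa}{48d_0K^3}.\tag{21}$$

*Absolute constants.* Color a regular bipartite graph by its two sides, or color a cycle of length $3m$ periodically with three colors. On vectors that are constant on colors, $S$ acts exactly as it does on a single edge or on a triangle.

Give each color the data of the corresponding agent of that small graph. Iteration (5) then reproduces the run on the small graph with the same $\hat c$. The divergence window for $\hat c$ is therefore that of the edge or the triangle, and (21) holds with their values of $d_0$ and $K$. ∎

**Proof of Corollary 1.** Use the instance above, padded with inactive coordinates if $d>4$.

For part 1, uncompressed DQM has $\inf_cT(c)\le30\sqrt{\kappa\chi}$. By (20), a penalty that is optimal within a factor two satisfies
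$$\sqrt{v\ell\chi}/120\le\hat c\le60\sqrt{v\ell\chi}.$$
All these penalties lie in (3) once $\theta^2\sqrt\kappa$ exceeds a constant. Since $\theta^2\ge\delta/(12K^2)$, part 1 follows.

For part 2, stochastic rounding with $b\ge\frac12\log_2d+5$ is unbiased and has $\delta=d\,4^{-b}\le10^{-3}$. Truncation has $\delta=4(d-1)4^{-b}$, which is at most $10^{-3}\kappa^{-1/2}$ for some $b=\frac14\log_2\kappa+O(1)$. Both sufficiency claims follow from Theorem 3.

If $b\ge1+\log_2K$, then $\theta\le1/K$, and the first inequality in (21) gives $\inf_cT(c)=\Omega(4^{-b}\kappa)$. This is $O(\sqrt\kappa)$ only if $b\ge\frac14\log_2\kappa-O(1)$. ∎
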